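# Grid Based Nonlinear Filtering with Many Sensors: Asymptotic Optimality & the Onset of Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid based filters converge to the optimal nonlinear filter when the grid is refined and the observation model is held fixed. Kalogerias and Petropulu observed numerically that the error did not grow with the number $N$ of readings per time step, and noted that their theory does not explain this. We ask how many readings a given grid can absorb. For a planar state on an $L\times L$ grid, seen through a scalar sensor, the posterior is thinner than one cell once $N\gg L^2$. We prove that the Markovian and marginal filters nevertheless remain asymptotically optimal for all $N\le L^{4-\varepsilon}$, uniformly in time, along a set of resolutions of density one. This holds for *every* real analytic sensor that is not a function of a single linear coordinate, and the exponent $4$ cannot be increased. For an $M$-dimensional state and a sensor with $k<M$ outputs, the critical exponent is $2M/k$ for almost every linear perturbation of the sensor. Beyond it, the filter collapses onto one cell. The planar result rests on a new mean square estimate for lattice points in thin strips around level curves.

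**Keywords.** Nonlinear Filtering, Grid Based Filtering, Informative Observations, Weight Collapse, Lattice Points, Rational Points near Hypersurfaces.

## 1 Introduction

The posterior of a partially observed Markov process is usually infinite dimensional and has to be approximated. One of the oldest methods confines the state to a fixed grid and runs the recursion of a finite hidden Markov model. A standard application is terrain aided navigation, where a planar position is inferred from a scalar altitude [3].

Kalogerias and Petropulu [1] proved asymptotic optimality of two such filters, built on the *Markovian* and the *marginal* quantizations of the state. In their experiment, a scalar state is read by $N$ identical sensors, and the error shows no growth in $N$. They suggest that this may be typical of grid based methods.

The sensor in that experiment is injective, so its posterior shrinks to a point. When the sensor has fewer outputs than the state has coordinates, the posterior shrinks onto a level set instead. In the plane it fills a strip of width $N^{-1/2}$ around a curve, and the filter effectively sees only the cell centers that fall in this strip. For $N\gg L^2$, most cells crossed by the curve receive almost no weight. The strip contains about $L^2N^{-1/2}$ centers on average, so the filter might survive until $N\approx L^4$. Whether it does depends on how those centers are distributed.

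Our contributions are the following.

**1)** For every analytic planar sensor that is not a ridge function, both filters are asymptotically optimal, uniformly in time and in $N\le L^{4-\varepsilon}$, for almost all $L$ (Theorem 2). Neither the sensor nor the grid is randomized, and no Diophantine condition is imposed.

**2)** The reason is an equidistribution theorem of independent interest (Theorem 1). On average over $L$, the grid samples thin strips around the level curves as accurately as $L^2$ independent uniform points would, up to a factor $L^\varepsilon$.

**3)** The exponent is sharp. In all dimensions, for almost every linear perturbation of any $C^1$ sensor, the filter is asymptotically optimal for $N\le L^{2M/k-\varepsilon}$ and collapses for $N\ge L^{2M/k+\varepsilon}$ (Theorem 3). An explicit bearing sensor fails just above $L^4$ at every large resolution (Section 5.2).

### Relation to the Literature

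The convergence results of [1], the quantization bounds of [2] and the time uniform results of [4], [5] concern a fixed observation model. A Riemann sum estimate extends convergence to $N=o(L^2)$. Degeneracy under informative observations is well studied for Monte Carlo methods [6], [7]. The deterioration of error bounds for randomly shifted lattice rules is studied in [8], for posteriors concentrating at a point. We know of no earlier determination of the admissible growth of $N$ for a deterministic grid.

Classical lattice point theory does not reach the exponent $4$. A discrepancy bound $O(L^\theta)$ for each edge of the strip allows $N\ll L^{4-2\theta}$. Huxley's $\theta=131/208$ for curved boundaries [9] gives an exponent below $2.75$, and even the conjectured $\theta=1/2$ would give only $3$.

Thinner strips are studied in connection with the Berry–Tabor conjecture [10]. Those results concern random curves [11], [12], almost every member of a family [13], [14], random translations [15], or quadratic forms [16]–[18]. Many of them reach strips of bounded area, which we do not, but they do not apply to an arbitrary given function.

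The closest work is Huang's count of rational points near hypersurfaces of nonvanishing curvature [19], together with the earlier spacing estimate of Robert and Sargos [20]. These essentially cover homogeneous sensors with curved level sets. We use Huang's duality and bootstrap. His theorem does not apply directly, because the relevant hypersurface $\{\mu(x)=\mu(x')\}$ has zero curvature along the entire diagonal, and for some sensors everywhere. Our new steps are a rescaling of the diagonal, under which the curvature has constant rank, and an estimate for constant rank that is uniform under this rescaling. The parameter averaging behind Theorem 3 is a standard device (see [13], [14]).

The paper is organized as follows. Section 2 states the model and the problem. Section 3 studies the sensor values on the grid. Section 4 contains the filtering theorems, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

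*Notation*: $|\cdot|$ is the Euclidean norm, $\|s\|$ is the distance from $s$ to $\mathbb Z$, and $e(s)=\exp(2\pi is)$. The density of $\mathcal N(0,\sigma^2\mathbf I)$ is $\gamma_\sigma$. The image of a measure $m$ under $\mu$ is $\mu_*m$, and $W_1$ is the Wasserstein distance of order one. We write $A\lesssim B$ for $A\le CB$, where $C$ may depend on the model, on $\varepsilon$ and on fixed test functions. Density of a set of integers means natural density.

## 2 System Model & Problem Formulation

### 2.1 System Model & Technical Assumptions

**Assumption 1 (State).** $X_t$, $t\ge-1$, is a stationary Markov process on $\mathcal Z=[0,1]^M$. Its transition density $\kappa(x'|x)$ is continuous, with $0<\kappa_-\le\kappa\le\kappa_+$.

**Assumption 2 (Observations).** At each time we receive $N$ readings of $\mu(X_t)$ in independent standard Gaussian noise. The *sensor* $\mu:\mathcal Z\to\mathbb R^k$ is bounded and Borel.

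Both the optimal and the grid based filters depend on the readings only through their average,
$$y_t=\mu(X_t)+\sigma u_t,\qquad \sigma=N^{-1/2},$$
where $u_t$ is standard Gaussian white noise, independent of the state.

**Definition 1 (Non-Ridge Analytic Sensors).** Let $M=2$ and $k=1$. The sensor is *non-ridge analytic* if there is an open set of full measure in $\mathcal Z$ on each component of which $\mu$ is real analytic and no derivative $c\cdot\nabla\mu$, $c\in\mathbb R^2\setminus\{0\}$, vanishes identically.

An analytic function on the square qualifies unless it has the form $g(c\cdot x)$. Range, bearing and range difference sensors qualify wherever they are placed.

Divide $\mathcal Z$ into $L^M$ equal cubes $\mathcal Z^i$ with centers $x^i$, and let $\mathcal X_L$ be the set of centers. The Markovian and marginal transition matrices of [1] are, respectively,
$$\boldsymbol P(i,j)=\int_{\mathcal Z^i}\kappa(x|x^j)\,dx,\qquad \boldsymbol P(i,j)=\mathbb P(X_t\in\mathcal Z^i\mid X_{t-1}\in\mathcal Z^j).$$
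Everything below holds for either choice. Both satisfy
$$\kappa_-\le L^M\boldsymbol P(i,j)\le\kappa_+,\qquad \max_{i,j}\big|L^M\boldsymbol P(i,j)-\kappa(x^i|x^j)\big|\to0. \tag{1}$$
The grid based filter $\pi_t^L$ is the probability measure on $\mathcal X_L$ proportional to $\boldsymbol E_t$, where
$$\boldsymbol E_t=\boldsymbol\Lambda_t\boldsymbol P\boldsymbol E_{t-1},\qquad \boldsymbol\Lambda_t=\mathrm{diag}\big(\gamma_\sigma(y_t-\mu(x^i))\big),\qquad \boldsymbol E_{-1}(i)=\mathbb P(X_{-1}\in\mathcal Z^i).$$

### 2.2 Prior Results & Problem Formulation

Let $\pi_t$ be the law of $X_t$ given $y_0,\dots,y_t$, and set
$$\mathcal E_t(L,N)=\mathbb E\,W_1(\pi_t^L,\pi_t).$$
This controls the error in every Lipschitz functional, including the state estimate and the posterior covariance. For fixed $N$ and a finite horizon, convergence as $L\to\infty$ is the subject of [1]. Our problem is to determine how fast $N$ may grow with $L$ while $\sup_t\mathcal E_t(L,N)\to0$.

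We use the following standard forgetting property [4]. Suppose a transition kernel has a density between $\kappa_-$ and $\kappa_+$ with respect to some probability measure, and the likelihoods are positive. Then two runs of the filter on the same observations, from different initial laws, differ after $n$ steps by at most $C\vartheta^n$ in total variation. The constants $C$ and $\vartheta<1$ depend only on $\kappa_+/\kappa_-$. By (1), this applies to both $\pi_t$ and $\pi_t^L$, uniformly in $L$ and $N$.

## 3 Uniform Quantizations Seen Through the Sensor

Let $\nu$ be Lebesgue measure on $\mathcal Z$, and let $\nu_L$ be the uniform probability on $\mathcal X_L$. For $\psi\in C(\mathcal Z)$, define
$$D(y)=\int\psi(x)\,\gamma_\sigma(y-\mu(x))\,(\nu_L-\nu)(dx),\qquad \Delta_L(\psi,\sigma)=\int|D|\,dy,\qquad V_L(\psi,\sigma)=\int D^2\,dy.$$
Gaussian convolution contracts $L^1$, so $\Delta_L$ is nonincreasing in $\sigma$. Cauchy–Schwarz on the unit neighborhood of the range of $\mu$, with a Gaussian tail bound outside it, gives
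$$\Delta_L(\psi,\sigma)\lesssim V_L(\psi,\sigma)^{1/2}+\sigma. \tag{2}$$

### 3.1 Individual Planar Sensors

Estimating $V_L$ amounts to counting pairs of grid points with nearly equal sensor values. To study pairs at distance about $r$, put
$$F_r(x,z)=\frac{\mu(x+rz)-\mu(x)}{r},\qquad F_0(x,z)=z\cdot\nabla\mu(x).$$
Near a point of analyticity of $\mu$, this is smooth in $(x,z,r)$, including at $r=0$.

**Lemma 1 (Constant Rank).** *Let $\mu$ be non-ridge analytic. There is an open set $\mathcal U\subset(0,1)^2$ of full measure, on which $\mu$ is analytic and $\nabla\mu\ne0$, with the following property. For each $x_0\in\mathcal U$ there are a neighborhood $\mathcal N\subset\mathcal U$, a number $r_0>0$ and $d\in\{2,3\}$ such that, whenever*
$$x\in\mathcal N,\qquad \tfrac14<|z|<4,\qquad |r|<r_0,\qquad F_r(x,z)=0,$$
*we have $\nabla F_r\neq0$, and the second fundamental form of $\{F_r=0\}\subset\mathbb R^4$ has rank $d$.*

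*Proof.* See Appendix A. ∎

Constant rank at least two suffices for the following estimate.

**Lemma 2 (Fourier Sums).** *Let $F(p,r)$ be smooth on an open set $\mathcal O\subset\mathbb R^4\times\mathbb R$. Suppose that, at every zero of $F$, we have $\nabla_pF\ne0$ and the second fundamental form of $\{F(\cdot,r)=0\}$ has the same rank $d\ge2$. Let $a(q,p,r)$ be real, smooth and compactly supported in $(0,\infty)\times\mathcal O$. For $\xi=(\xi_0,\xi')\in\mathbb Z\times\mathbb Z^4$, put*
$$I(\xi)=\iint a(q,p,r)\,\gamma_\delta(F(p,r))\,e\big(-Pq(\xi_0+\xi'\cdot p)\big)\,dp\,dq .$$
*Then, for every $\varepsilon>0$, uniformly in $r$, $P\ge1$ and $P^{-2}\le\delta\le1$,*
$$|I(0)|\lesssim1,\qquad \sum_{\xi\ne0}|I(\xi)|\lesssim\frac{P^\varepsilon}{P^2\delta}.$$

*Proof.* See Appendix B. ∎

**Theorem 1 (Equidistribution in Thin Strips).** *Let $\mu$ be non-ridge analytic. Each point of $\mathcal U$ has a neighborhood such that, for every smooth $\psi\ge0$ compactly supported in it and every $\varepsilon>0$,*
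$$\frac1Q\sum_{Q\le L\le2Q}V_L(\psi,\sigma)\lesssim\frac{Q^\varepsilon}{Q^2\sigma},\qquad Q\ge2,\quad 0<\sigma\le\frac1{2Q}.$$

*Proof.* See Appendix C. ∎

*Remark 1.* If the grid were replaced by $L^2$ independent uniform points, the mean of $V_L$ would be of order $1/(L^2\sigma)$. Theorem 1 matches this up to $Q^\varepsilon$. It therefore gives equidistribution in strips that contain only an arbitrarily small power of $L$ grid points. ■

### 3.2 Linearly Perturbed Sensors

Now let $k<M$ be arbitrary, let $\mu\in C^1(\mathcal Z;\mathbb R^k)$, and put $\mu_{\mathbf B}(x)=\mu(x)+\mathbf Bx$ for $\mathbf B\in\mathbb R^{k\times M}$. The natural spacing of the $L^M$ sensor values on the grid is
$$s_L=L^{-M/k}.$$
Let $d_1(y)\le d_2(y)$ be the two smallest distances from $y$ to these values, counted with multiplicity. For $a>0$, define the set of near ties
$$\mathcal T_L(a)=\{y:\ d_1(y)\le s_LL^a,\ \ d_2(y)^2-d_1(y)^2\le s_L^2L^{-4ka}\}.$$

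**Lemma 3 (Averaging over the Perturbation).** *Let $\mathbf B$ have independent standard normal entries. For the sensor $\mu_{\mathbf B}$, Lipschitz $\psi$ and $L\ge2$,*
$$\mathbb E_{\mathbf B}V_L(\psi,\sigma)\lesssim L^{-M}\sigma^{-k}+L^{-1}\log L,\qquad \mathbb E_{\mathbf B}\,\mathrm{Leb}(\mathcal T_L(a))\lesssim L^{-a}.$$

*Proof.* See Appendix D. ∎

## 4 Grid Based Filtering with Many Sensors: Asymptotic Optimality & Collapse

The next lemma transfers the estimates of Section 3 to the filter.

**Lemma 4 (From Discrepancy to Filtering).** *Suppose that, along an infinite set $\mathcal L$ of resolutions, $\Delta_L(\psi,\sigma_L)\to0$ for every $\psi$ in a family of continuous functions whose span is dense in $L^1(\nu)$. Then the same holds for every continuous $\psi$, and, along $\mathcal L$,*
$$\sup_{N\le\sigma_L^{-2}}\ \sup_{t\ge0}\ \mathcal E_t(L,N)\to0.$$

*Proof.* See Appendix E. ∎

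### 4.1 Individual Planar Sensors

**Theorem 2 (Asymptotic Optimality up to $L^4$).** *Let $\mu$ be non-ridge analytic. There is a set $\mathcal L\subset\mathbb N$ of density one, depending only on $\mu$, such that, for every state process satisfying Assumption 1 and every $\varepsilon\in(0,1)$,*
$$\lim_{L\to\infty,\ L\in\mathcal L}\ \ \sup_{N\le L^{4-\varepsilon}}\ \sup_{t\ge0}\ \mathcal E_t(L,N)=0.$$

*Proof.* See Appendix F. ∎

*Remark 2.* Resolving the likelihood takes on the order of $N$ cells. By Theorem 2, $N^{1/2+\varepsilon}$ cells suffice for asymptotic optimality. ■

*Remark 3.* Analyticity is used only in Lemma 1. Theorems 1 and 2 also hold for every $C^\infty$ sensor for which the third order expression $\Theta$ of Appendix A is nonzero almost everywhere. ■

### 4.2 The Critical Exponent in All Dimensions

**Theorem 3 (Optimality & Collapse).** *Let $k<M$ and $\mu\in C^1(\mathcal Z;\mathbb R^k)$. For Lebesgue almost every $\mathbf B$, there is a set $\mathcal L$ of density one such that the following hold for the sensor $\mu_{\mathbf B}$, for every $\varepsilon\in(0,1)$, as $L\to\infty$ in $\mathcal L$.*

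*(a) $\mathcal E_t(L,N)\to0$, uniformly in $t$ and in $N\le L^{2M/k-\varepsilon}$.*

*(b) Let $\hat x(y)$ be a grid point whose sensor value is nearest to $y$. Uniformly in $t$ and in $N\ge L^{2M/k+\varepsilon}$,*
$$\mathbb E\,\pi_t^L(\{\hat x(y_t)\})\to1\qquad\text{and}\qquad\mathcal E_t(L,N)\ge c-o(1),$$
*where $c>0$ depends only on the sensor and on $\kappa_-$.*

*Proof.* See Appendix F. ∎

In regime (b), the filter asymptotically ignores the dynamics and all earlier observations. The posterior covariance it reports tends to zero, while its actual estimation error does not.

## 5 Analytical Examples

### 5.1 Injective Sensors

Let $\mu$ be continuous and injective, like the cubic sensor of [1]. Under Assumption 1, convergence is then uniform over *all* $N$ and $t$.

Indeed, fix $a>0$. The set $\{x:|\mu(x)-\mu(X_t)|\le a\}$ has measure at least some $c(a)>0$ under $\nu$, and under $\nu_L$ for large $L$. If $|y_t-\mu(X_t)|\le a$, each filter therefore gives the set $\{x:|\mu(x)-\mu(X_t)|\ge4a\}$ mass at most
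$$\frac{\kappa_+}{\kappa_-c(a)}\exp\Big(-\frac{5a^2}{2\sigma^2}\Big).$$
Since $\mu^{-1}$ is uniformly continuous, both filters concentrate near $X_t$ for all $\sigma\le\sigma_1$, once $a$ and then $\sigma_1$ are small. For $\sigma\ge\sigma_1$, apply Lemma 4 with $\sigma_L=\sigma_1$. Thus injectivity produces the insensitivity to $N$ reported in [1].

### 5.2 A Bearing Sensor

Let $\mu(x)=x_2/(1+x_1)$, the tangent of the bearing from $(-1,0)$. Theorem 2 applies. We show that the filter fails for every large $L$ when $N\ge L^4\log^2L$.

The grid values are the fractions $a/b$ with $a,b$ odd and $0<a<2L<b<4L$. Distinct values differ by at least $1/(16L^2)$. If $a$ and $b$ are coprime, no other grid point has the same value. The proportion of pairs that are not coprime is at most $\sum_p(1/p+1/L)^2$, summed over odd primes $p<2L$. This is below $1/2$ for large $L$.

Let $A_L$ and $A_L'$ be the neighborhoods of the coprime values of radius $1/(64L^2)$ and $1/(128L^2)$, respectively. Then $A_L'\subset(0,1)$ has measure at least $1/128$. When $y_t\in A_L$, the filter puts mass $1-O(L^2e^{-c\log^2L})$ on $\hat x(y_t)$. Also, $\sigma|u_t|\le1/(128L^2)$ with probability tending to one. Inequality (10) of Appendix F now gives
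$$\mathcal E_t(L,N)\ge\mathbb E\big[|X_t-\hat x(y_t)|;\ y_t\in A_L\big]-o(1)\ge\kappa_-\int_{A_L'}m(y)\,dy-o(1).$$
The function $m$ defined there is positive almost everywhere on $(0,1)$, so the right side is bounded away from zero.

### 5.3 A Ridge Sensor

Ridge functions must be excluded from Theorem 2. Let $\mu(x)=x_1+\alpha x_2$, with $\alpha\in(0,1/2)$ a Liouville number. Choose coprime $p,q$ with $q\alpha-p=\pm1/\Lambda$, where $\Lambda\to\infty$ and $q=\Lambda^{o(1)}$. Take $\Lambda\le L\le2\Lambda$ and $N=\lceil L^{2+\varepsilon}\rceil$, with $0<\varepsilon<1$. At the grid point $x=(n_1+\frac12,n_2+\frac12)/L$,
$$qL\mu(x)=qn_1+pn_2+\tfrac{p+q}2\pm(n_2+\tfrac12)/\Lambda. \tag{3}$$

Suppose $y_t\in[0.6,0.9]$, an event of probability bounded below. Choose $n_2$ so that (3) matches $qLy_t$ modulo one to within $1/\Lambda$. Then move $n_2$ by less than $q$ and choose $n_1$ to match the integer part. This produces a grid value within $4/L^2$ of $y_t$. Hence $\pi_t^L$ concentrates on $\{|\mu-y_t|\le\sigma\log L\}$.

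Since $qL\sigma\log L\to0$, (3) gives $|\pi_t^L(\varphi)|\to1$ for $\varphi(x)=e(Lx_2/\Lambda)$, whose Lipschitz constant is at most $4\pi$. But the $x_2$-marginal of $\pi_t$ has density bounded below, so $|\pi_t(\varphi)|\le1-c$. The filter thus fails just above $N=L^2$, on a set of resolutions of upper density at least $1/2$.

## 6 Conclusion

A fixed grid can absorb far more readings than its cell size suggests. For every non-ridge analytic sensor in the plane, and almost all resolutions, the filters of [1] remain asymptotically optimal up to $N=L^{4-\varepsilon}$. No larger exponent holds for this class. For almost every linear perturbation, the critical exponent is $2M/k$ in all dimensions.

We have not shown that the exceptional resolutions can be removed, nor that every individual sensor fails beyond $L^4$. The window $N=L^{4+o(1)}$ and individual sensors with $M\ge3$ are also left open.

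## Appendix A: Proof of Lemma 1

Work in one component of analyticity. Let $\mathbf H$ be the Hessian of $\mu$, and put
$$\tau=(-\partial_2\mu,\partial_1\mu),\qquad \mathsf K=\tau^T\mathbf H\tau,\qquad \mathsf J=\det\mathbf H,\qquad \Theta=\tau\cdot(\mathsf K\nabla\mathsf J-\mathsf J\nabla\mathsf K).$$
The argument of $\nabla\mu$ has gradient $\mathbf H\tau/|\nabla\mu|^2$. If $\mathbf H\tau\equiv0$, the direction of $\nabla\mu$ is locally constant, and by analyticity some directional derivative vanishes identically. Hence $\mathbf H\tau\not\equiv0$.

Let $\mathcal U$ consist of the points where $\mathbf H\tau\ne0$ and where each of $\mathsf K,\Theta$ is nonzero unless it vanishes identically on the component. This set is open and has full measure. Fix $x_0\in\mathcal U$.

**The rank is at least two.** The zeros of $F_0(x_0,\cdot)$ with $1/4\le|z|\le4$ are of the form $z=c\tau$, $c\ne0$. At these points, $\nabla F_0=(\mathbf Hz,\nabla\mu)\ne0$. The vector $w_1=(0,\tau)$ is tangent to the hypersurface, and so is $w_2=(\mathbf H\tau,v)$ for a suitable $v$. The Hessian of $F_0$ satisfies
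$$F_0''(w_1,w_1)=0,\qquad F_0''(w_1,w_2)=|\mathbf H\tau|^2\ne0.$$
So its restriction to the tangent space has rank at least two. By compactness, this persists at all zeros with $x$ near $x_0$ and $r$ small.

**When the rank is three.** The rank is three exactly when the bordered determinant
$$\mathsf D(F)=\det\begin{pmatrix}0&\nabla F^T\\ \nabla F&F''\end{pmatrix}=-\nabla F^T\,\mathrm{adj}(F'')\,\nabla F$$
is nonzero. For $G(x,x')=\mu(x')-\mu(x)$, the Hessian is block diagonal. Since $\nabla\mu^T\mathrm{adj}(\mathbf H)\nabla\mu=\mathsf K$,
$$\mathsf D(G)=\mathsf K(x)\mathsf J(x')-\mathsf J(x)\mathsf K(x').$$
The substitution $x'=x+rz$ multiplies this determinant by $r^4$, and dividing the function by $r$ multiplies it by $r^{-5}$. Therefore
$$\mathsf D(F_r)=\frac{\mathsf K(x)\mathsf J(x+rz)-\mathsf J(x)\mathsf K(x+rz)}r,\qquad \mathsf D(F_0)(x,c\tau)=c\,\Theta(x),$$
the second formula following by continuity. There are three cases.

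- If $\Theta(x_0)\neq0$, the rank is three at all nearby zeros.
- If $\mathsf K\equiv0$, then $\mathsf D(F_r)\equiv0$, and the rank is two.
- Otherwise $\Theta\equiv0$ and $\mathsf K(x_0)\ne0$. Then $\tau\cdot\nabla(\mathsf J/\mathsf K)=0$, so $\mathsf J/\mathsf K$ is a function of $\mu$ near $x_0$. Thus $\mathsf D(F_r)$ vanishes on $\{F_r=0\}$, and the rank is two. ■

## Appendix B: Proof of Lemma 2

We use two standard facts about amplitudes $b$ supported in a fixed ball [21, §7.7].

- **(O1)** If $|\nabla\phi|\gtrsim\lambda$ on the support of $b$, and the derivatives of $\phi$ of each positive order are $O(\lambda)$, then $|\int b\,e(\phi)|\lesssim\lambda^{-A}\|b\|_{C^A}$ for every positive integer $A$.
- **(O2)** For a fixed nondegenerate quadratic form $\mathfrak q$ on $\mathbb R^d$, $|\int b\,e(\lambda\mathfrak q)|\lesssim\lambda^{-d/2}\|b\|_{C^{d+1}}$.

Call $(f,\mathcal K)$ *admissible in dimension $d$* if $\mathcal K\subset\mathbb R^d\times\mathbb R$ is compact, $f(\eta,r)$ is smooth near $\mathcal K$, and $f_{\eta\eta}$ is invertible on $\mathcal K$. For such a pair and an integer $j\ge1$, put
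$$T_j(P)=1+\sum_{n\in\mathbb Z^d:\ (n/j,r)\in\mathcal K}\big(1+P\|jf(n/j,r)\|\big)^{-2}.$$
All bounds below are uniform in $r$.

### Step 1: Duality for constant rank

*Claim. Let $\Phi(p,r)$, $p\in\mathbb R^\ell$, be smooth near $(p_*,r_*)$, with $\Phi_{pp}$ of constant rank $d\ge1$. Fix a compact interval $\mathcal Q\subset(0,\infty)$. There are a neighborhood $\mathcal V\times\mathcal R$ of $(p_*,r_*)$, an integer $s$, and an admissible pair in dimension $d$, such that*
$$\sum_{(\xi_0,\xi)\in\mathbb Z^{1+\ell}}\Big|\iint b(q,p)\,e\big(Pq(j\Phi(p,r)-\xi\cdot p-\xi_0)\big)\,dp\,dq\Big|\lesssim\|b\|_{C^s}(Pj)^{-d/2}\,T_j(P) \tag{4}$$
*for all smooth $b$ supported in $\mathcal Q\times\mathcal V$, all $r\in\mathcal R$, $P\ge1$ and $j\ge1$.*

A symmetric matrix of rank $d$ has an invertible principal submatrix of order $d$. After permuting coordinates, write $p=(u,v)$, with $u\in\mathbb R^d$ and $\Phi_{uu}$ invertible. When $d=\ell$, the variable $v$ is absent.

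Let $\mathcal W$ be a small closed ball centered at $\Phi_u(p_*,r_*)$. For $\eta\in\mathcal W$ and $(v,r)$ near $(v_*,r_*)$, the function $u\mapsto\Phi-\eta\cdot u$ has a unique critical point near $u_*$. Denote the critical value by $\Psi(\eta,v,r)$. The Morse lemma with parameters gives a smooth change of variable $u\mapsto\tilde u$ on a fixed neighborhood of $u_*$, such that
$$q(\Phi-\eta\cdot u)=q\Psi+\mathfrak q(\tilde u).$$
Differentiating the critical value gives
$$\Psi_{\eta\eta}=-\Phi_{uu}^{-1},\qquad \Psi_{vv}=\Phi_{vv}-\Phi_{vu}\Phi_{uu}^{-1}\Phi_{uv}=0,$$
where the last equality is the rank assumption. Hence $\Psi=\Psi_0(\eta,r)+\Psi_1(\eta,r)\cdot v$.

Choose a rational point $m/m_0$ near $v_*$, with $m$ an integer vector and $m_0$ a positive integer, and set
$$f(\eta,r)=m_0\Psi(\eta,m/m_0,r)=m_0\Psi_0+m\cdot\Psi_1 .$$
For a small closed interval $\mathcal R$, this is admissible on $\mathcal K=\mathcal W\times\mathcal R$. Take $\mathcal V$ and $\mathcal R$ so small that $\Phi_u$ stays in the ball concentric with $\mathcal W$ of half the radius.

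Put $\eta=\xi_u/j$. If $\eta\notin\mathcal W$, the $u$-gradient of the phase in (4) is $\gtrsim Pj$. The full $(q,p)$-gradient is always at least $P(c|\xi_0|+c|\xi|-Cj)$. Together these show that the gradient is $\gtrsim P(j+|\xi_0|+|\xi|)$. By (O1), such terms sum to $O(\|b\|_{C^s}(Pj)^{-d/2})$.

If $\eta\in\mathcal W$, integrate first in $\tilde u$. Derivatives in $(q,v)$ of this inner integral fall only on the amplitude, so (O2) applies to each of them. The double integral becomes
$$(Pj)^{-d/2}\iint\tilde b(q,v)\,e\big(P\,\zeta\cdot(q,qv)\big)\,dv\,dq,\qquad \zeta=(j\Psi_0-\xi_0,\ j\Psi_1-\xi_v),$$
where $\|\tilde b\|_{C^A}\lesssim\|b\|_{C^{A+d+1}}$. In the variables $(q,qv)$ this is a Fourier transform, so it is
$$O\big(\|b\|_{C^s}(Pj)^{-d/2}(1+P|\zeta|)^{-A}\big).$$
Finally, $\|jf(\eta,r)\|\le|(m_0,m)\cdot\zeta|\lesssim|\zeta|$. Summing over $(\xi_0,\xi_v)$ with $A$ large, and then over $\xi_u$, proves (4).

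### Step 2: Huang's bound, uniformly in a parameter

*Claim. For every admissible pair in dimension $d\ge2$, every $\beta>d$, and all $K\ge1$ and $t>0$,*
$$\#\{(j,n):1\le j\le K,\ (n/j,r)\in\mathcal K,\ \|jf(n/j,r)\|\le t\}\lesssim tK^{d+1}+K^\beta. \tag{5}$$

For a single function this is due to Huang [19]. We reproduce his bootstrap because we need uniformity in $r$.

If (5) holds with a given $\beta$, then decomposing according to $\|jf\|\le2^i/P$ gives
$$\sum_{j\le K}T_j(P)\lesssim K^{d+1}/P+K^\beta. \tag{6}$$
The bound (5) is trivial for $\beta=d+1$. Assume it holds for some $\beta\in(d,d+1]$ and *all* admissible pairs.

Take an admissible pair and $t\le1/2$. By compactness, we may work in one neighborhood supplied by Step 1 for $\Phi=f$. Write $T^*$ for the quantities attached to the resulting pair. Majorize the range $K/2<j\le K$ by a smooth nonnegative weight $w(j/K)\rho(n/j)$. For an integer $1\le J\le1/(2t)$, the Fejér kernel gives
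$$\mathbf 1\{\|x\|\le t\}\le\frac{\pi^2}{4J}\sum_{|l|<J}\Big(1-\frac{|l|}J\Big)e(lx).$$
Apply this with $x=jf(n/j,r)$. For each $l\ne0$, use Poisson summation in $(j,n)$, followed by (4) with $P=K$. By (6), the count is
$$\lesssim\frac{K^{d+1}}J\Big(1+\sum_{1\le l<J}(Kl)^{-d/2}T_l^*(K)\Big)\lesssim\frac{K^{d+1}}J+(KJ)^{d/2}+K^{d/2+1}J^{\beta-d/2-1}.$$
The last exponent of $J$ is positive because $d\ge2$.

Put $\alpha=d/(2\beta-d)<1$ and $J=\lfloor\min(1/(2t),K^\alpha)\rfloor$. The count is then $\lesssim tK^{d+1}+K^{d+1-\alpha}$. Summing over dyadic ranges proves (5) with $\beta'=d+1-\alpha$. Since
$$0<\beta'-d=\frac{2(\beta-d)}{d+2(\beta-d)}\le\frac{\beta-d}{1+(\beta-d)},$$
finitely many iterations bring the exponent below any prescribed number greater than $d$.

### Step 3: Conclusion

Use a finite partition of unity in $(p,r)$. Away from the zeros of $F$, the function $\gamma_\delta(F)$ has bounded derivatives, uniformly in $\delta\le1$. By (O1), such pieces contribute $O(P^{-2})$ to the sum over $\xi\ne0$, which is acceptable.

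Near a zero, permute coordinates so that $F=(p_4-\Phi(p',r))E$, with $E$ smooth and bounded away from zero. The Hessian of $\Phi$ has constant rank $d$. Substitute $p_4=\Phi+\delta v$ and put $j=-\xi_4$. Then $I(\xi)$ is an integral as in (4), with amplitude
$$b_j(q,p')=\int a(q,p',\Phi+\delta v,r)\,\gamma_1(vE)\,e(Pq\delta jv)\,dv .$$
Apart from the exponential, the integrand has all derivatives $O(e^{-cv^2})$, uniformly in $\delta\le1$. Integration by parts in $v$ gives $\|b_j\|_{C^s}\lesssim(1+P\delta|j|)^{-A}$ for every $A$.

In particular $|I(0)|\lesssim1$. By (O1), the other terms with $j=0$ contribute $O(P^{-2})$. Negative $j$ reduce to positive $j$ by conjugation.

Put $K_0=1/(P\delta)\le P$. By (4), and by (6) with $\beta=d+\varepsilon$, the terms with $j\ge1$ contribute
$$\lesssim\sum_{K=1,2,4,\dots}\Big(\frac KP\Big)^{d/2}K^\varepsilon\Big(1+\frac KP\Big)\Big(1+\frac K{K_0}\Big)^{-A}\lesssim P^\varepsilon\Big(\frac{K_0}P\Big)^{d/2}\le\frac{P^\varepsilon}{P^2\delta}.\qquad■$$

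## Appendix C: Proof of Theorem 1

Take $\mathcal N$ and $r_0$ from Lemma 1, and let $r_1<\min(r_0,1)$ be a power of $1/2$. Let $\psi\ge0$ have support in $\mathcal N$, of diameter at most $r_1$. Put
$$R_L=\iint\psi(x)\psi(x')\,\gamma_{\sqrt2\sigma}(\mu(x')-\mu(x))\,\nu_L(dx)\,\nu_L(dx'),$$
and define $R$ in the same way with $\nu$ in place of $\nu_L$.

Since $\nabla\mu\ne0$ on the support of $\psi$, the measure $\mu_*(\psi\nu)$ has a smooth density $g_\psi$. Thus $\psi\cdot(\gamma_{\sqrt2\sigma}*g_\psi)\circ\mu$ is bounded and Lipschitz, uniformly in $\sigma$. The cross term in the expansion of $V_L$ is a Riemann sum of this function. Hence
$$V_L=R_L-R+O(1/L),\qquad R=O(1). \tag{7}$$

Choose a smooth $w\ge0$, supported in $[1/2,3]$, with $w\ge1$ on $[1,2]$. Choose a smooth $\chi\ge0$, supported in $1/2\le|z|\le2$, with $\sum_{i\in\mathbb Z}\chi(2^iz)=1$ for $z\ne0$. Let $S_r$ be the sum $\sum_Lw(L/Q)R_L$ with the extra factor $\chi((x'-x)/r)$ in the integrand.

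Each grid point has $O(1)$ grid points within distance $2/Q$. Therefore
$$\sum_Lw(L/Q)R_L\le\sum_rS_r+O\Big(\frac1{Q\sigma}\Big), \tag{8}$$
where $r$ runs over the powers of $1/2$ in $[1/Q,r_1]$.

Fix such an $r$. The sum $S_r$ is over $L\in\mathbb Z$, $n\in\mathbb Z^2+(\frac12,\frac12)$ and $h\in\mathbb Z^2$, with $x=n/L$ and $x'=(n+h)/L$. Set
$$q=L/Q,\qquad z=\frac h{rL},\qquad P=rQ\ge1,\qquad \delta=\frac{\sqrt2\sigma}r\le1 .$$
Then $dL\,dn\,dh=Qr^2L^4\,dq\,dx\,dz$ and $\gamma_{\sqrt2\sigma}(rF_r)=r^{-1}\gamma_\delta(F_r)$. Poisson summation gives
$$S_r=Qr\sum_{(l,m,m')\in\mathbb Z\times\mathbb Z^2\times\mathbb Z^2}(-1)^{m_1+m_2}\,I_r(l/r,\ m/r,\ m').$$
Here $I_r$ is the integral of Lemma 2, with $p=(x,z)$ and amplitude $w(q)\psi(x)\psi(x+rz)\chi(z)$, multiplied by a cutoff in $r$ equal to one on $[0,r_1]$. Lemma 1 verifies the hypotheses.

Because $1/r$ is an integer, the arguments of $I_r$ are distinct points of $\mathbb Z^5$. If $\delta\ge P^{-2}$, Lemma 2 therefore yields
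$$S_r\le Qr\,I_r(0)+O\Big(\frac{Qr\,P^\varepsilon}{P^2\delta}\Big)\le Qr\,I_r(0)+O\Big(\frac{Q^\varepsilon}{Q\sigma}\Big). \tag{9}$$
If $\delta<P^{-2}$, use $\gamma_\delta\le(P^2\delta)^{-1}\gamma_{P^{-2}}$ in the nonnegative sum $S_r$, and apply Lemma 2 at width $P^{-2}$. This bounds $S_r$ itself by the error term in (9). So (9) holds in both cases.

Undoing the change of variables gives $\sum_rQr\,I_r(0)\le RQ\int w$. Also, $\sum_Lw(L/Q)=Q\int w+O(1)$. There are $O(\log Q)$ values of $r$, so (7)–(9) give
$$\sum_Lw(L/Q)V_L\lesssim\frac{Q^\varepsilon\log Q}{Q\sigma}+1 .$$
Since $V_L\ge0$, $Q\sigma\le1/2$ and $\varepsilon$ is arbitrary, the theorem follows. ■

## Appendix D: Proof of Lemma 3

The vector $\mathbf B(x-x')$ has density $\gamma_{|x-x'|}$. Hence
$$\mathbb E_{\mathbf B}V_L=\iint G\,d(\nu_L-\nu)^{\otimes2},\qquad G(x,x')=\psi(x)\psi(x')\,\gamma_{\sqrt{2\sigma^2+|x-x'|^2}}\big(\mu(x)-\mu(x')\big).$$
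We have $|G|\lesssim(\sigma+|x-x'|)^{-k}$ and $|\nabla G|\lesssim|x-x'|^{-k-1}$. On a product of two cells, the signed measure has mass zero and total variation at most $4L^{-2M}$.

A pair of cells at distance $\rho>0$ thus contributes $O(L^{-2M-1}\rho^{-k-1})$. These terms sum to $O(L^{-1}\log L)$, because $k+1\le M$. There are $O(L^M)$ pairs of equal or touching cells. Since $|x-x'|^{-k}$ is locally integrable, each contributes $O(L^{-2M}(\sigma^{-k}+L^k))$. This proves the first bound.

For the second, put $R=s_LL^a$ and $h=s_L^2L^{-4ka}$. Suppose $y\in\mathcal T_L(a)$, and let $x,x'$ be grid points attaining $d_1(y),d_2(y)$. The difference $v=\mu_{\mathbf B}(x')-\mu_{\mathbf B}(x)$ satisfies $|v|\le3R$. The point $y$ lies in a ball of radius $R$ and in a slab of width $h/(2|v|)$. For a given pair, such $y$ have measure
$$\lesssim R^{k-1}\min(R,h/|v|)\le R^{k-1/2}h^{1/2}|v|^{-1/2}.$$
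The density of $v$ is at most $|x-x'|^{-k}$, so the expected measure is $\lesssim|x-x'|^{-k}R^{2k-1}h^{1/2}$. Summing over $x\ne x'$ gives $O(L^{2M}R^{2k-1}h^{1/2})=O(L^{-a})$. ■

## Appendix E: Proof of Lemma 4

The seminorm $\Delta_L(\psi,\sigma)$ is at most $\nu_L(|\psi|)+\nu(|\psi|)$, which tends to $2\nu(|\psi|)$. So the hypothesis extends to every continuous $\psi$. By monotonicity, the convergence is uniform in $\sigma\ge\sigma_L$.

Fix $t$. For $G\in C(\mathcal Z^{t+1})$, put
$$\mathcal A_LG(y_0,\dots,y_t)=\int G(x_0,\dots,x_t)\prod_{i=0}^t\gamma_\sigma(y_i-\mu(x_i))\,d\nu_L^{\otimes(t+1)},$$
and define $\mathcal AG$ with $\nu$ in place of $\nu_L$. Both operators have norm at most one from the supremum norm to $L^1$. For a product function $G$, telescoping gives $\|\mathcal A_LG-\mathcal AG\|_{L^1}\to0$, uniformly in $\sigma\ge\sigma_L$. The Stone–Weierstrass theorem extends this to all $G$.

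Let $p$ be the continuous density of $(X_0,\dots,X_t)$. Let $p_L$ be the density of the corresponding path of the grid chain, with respect to $\nu_L^{\otimes(t+1)}$. By (1), $p_L-p\to0$ uniformly on the grid. For continuous $\varphi=\varphi(x_t)$,
$$\pi_t^L(\varphi)=\frac{\mathcal A_L(\varphi p_L)}{\mathcal A_Lp_L},\qquad \pi_t(\varphi)=\frac{\mathcal A(\varphi p)}{\mathcal Ap},$$
and $\mathcal Ap$ is the density of the observations. Consequently,
$$\mathbb E|\pi_t^L(\varphi)-\pi_t(\varphi)|\le\|\mathcal A_L(\varphi p_L)-\mathcal A(\varphi p)\|_{L^1}+\sup|\varphi|\,\|\mathcal A_Lp_L-\mathcal Ap\|_{L^1}\to0 .$$
The $1$-Lipschitz functions vanishing at the origin form a compact set. So $\mathcal E_t(L,N)\to0$ for each fixed $t$, uniformly in $N\le\sigma_L^{-2}$.

For $t\ge n$, restart both filters at time $t-n$ from their original initial laws. Forgetting and stationarity give $\mathcal E_t\le\mathcal E_n+C'\vartheta^n$. Let $L\to\infty$, and then $n\to\infty$. ■

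## Appendix F: Proofs of Theorems 2 and 3

We use the Koopman–von Neumann lemma in the following form. If countably many nonnegative sequences have Cesàro means tending to zero, then they all tend to zero along a single set of density one.

**Theorem 2.** The test functions allowed in Theorem 1 span a dense subspace of $L^1(\nu)$. Choose countably many of them, $\psi_i$, with dense span. Fix an integer $j\ge2$ and apply Theorem 1 with $\sigma=(2Q)^{-2+1/j}$. By (2) and monotonicity in $\sigma$,
$$\frac1Q\sum_{Q\le L\le2Q}\Delta_L(\psi_i,L^{-2+1/j})\to0 .$$
All these sequences therefore tend to zero along one set $\mathcal L$ of density one, which depends only on $\mu$. Lemma 4 gives the conclusion for $N\le L^{4-2/j}$, for every $j$. ■

**Theorem 3.** Take Lipschitz functions $\psi_i$ with dense span in $L^1(\nu)$. By Lemma 3, each of the sequences
$$V_L(\psi_i,s_LL^{1/j}),\qquad \mathrm{Leb}(\mathcal T_L(1/j)),\qquad i,j\ge1,$$
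has expectation $O(L^{-c})$ for some $c>0$. For each such sequence $v_L$, the series $\sum_Lv_L/L$ converges almost surely. By Kronecker's lemma, its Cesàro means tend to zero. So, for almost every $\mathbf B$, all the sequences tend to zero along a set $\mathcal L$ of density one. Part (a) follows from (2) and Lemma 4.

For (b), Fubini's theorem lets us also assume that $D\mu_{\mathbf B}$ has rank $k$ almost everywhere. By the coarea formula, $\nu=\int\nu_y\,dy$, where $\nu_y$ is carried by $\{\mu_{\mathbf B}=y\}$. These measures have no atoms, because $k<M$. Put $g(y)=\nu_y(\mathcal Z)$.

The density of $y_t$ is at most $\kappa_+\gamma_\sigma*g$, and $\gamma_\sigma*g\to g$ in $L^1$ as $\sigma\to0$. Hence, if $\int_{A_L}g\to0$, then $\mathbb P(y_t\in A_L)\to0$, uniformly in $t$ and in $\sigma\le s_L$.

Choose $a=1/j$ with $4ka<\varepsilon$. The last observation applies to $A_L=\mathcal T_L(a)$. It also applies to $A_L=\{d_1>s_LL^a\}$. Indeed, with $\sigma_L=s_LL^{a/2}$, the density $\gamma_{\sigma_L}*(\mu_{\mathbf B})_*\nu_L$ gives this set vanishing mass, and converges to $g$ in $L^1$ along $\mathcal L$.

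Outside these two sets, $d_2^2-d_1^2>s_L^2L^{-4ka}$. Since $\sigma^2\le s_L^2L^{-\varepsilon}$, (1) gives
$$1-\pi_t^L(\{\hat x(y_t)\})\le\frac{\kappa_+}{\kappa_-}L^M\exp\big(-\tfrac12L^{\varepsilon-4ka}\big)\to0 .$$
This proves collapse. It also gives
$$\mathcal E_t(L,N)=\mathbb E\,W_1(\delta_{\hat x(y_t)},\pi_t)+o(1)=\mathbb E|X_t-\hat x(y_t)|+o(1).$$

Finally, put $m(y)=\min_{z\in\mathcal Z}\int|x-z|\,\nu_y(dx)$. This is positive for almost every $y$ with $g(y)>0$. Given $u_t$, the point $\hat x(y_t)$ is a function of the noiseless sensor value, and $X_t$ has density at least $\kappa_-$. So, for every Borel set $A$,
$$\mathbb E\big[|X_t-\hat x(y_t)|\,\mathbf 1_A(\mu_{\mathbf B}(X_t))\ \big|\ u_t\big]\ge\kappa_-\int_Am(y)\,dy. \tag{10}$$
This inequality holds for any $C^1$ sensor of rank $k<M$ almost everywhere. Taking $A=\mathbb R^k$ proves (b), with $c=\kappa_-\int m$. ■

## References

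[1] D. S. Kalogerias and A. P. Petropulu, "Grid based nonlinear filtering revisited: Recursive estimation & asymptotic optimality," arXiv:1604.02631, 2016.

[2] G. Pagès and H. Pham, "Optimal quantization methods for nonlinear filtering with discrete-time observations," *Bernoulli*, vol. 11, 2005.

[3] N. Bergman, L. Ljung, and F. Gustafsson, "Terrain navigation using Bayesian statistics," *IEEE Control Systems Magazine*, vol. 19, 1999.

[4] F. Le Gland and N. Oudjane, "Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters," *Ann. Appl. Probab.*, vol. 14, 2004.

[5] R. van Handel, "Uniform time average consistency of Monte Carlo particle filters," *Stochastic Process. Appl.*, vol. 119, 2009.

[6] T. Bengtsson, P. Bickel, and B. Li, "Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems," *IMS Collections*, vol. 2, 2008.

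[7] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, 2018.

[8] C. Schillings, B. Sprungk, and P. Wacker, "On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems," *Numer. Math.*, vol. 145, 2020.

[9] M. N. Huxley, "Exponential sums and lattice points III," *Proc. London Math. Soc.*, vol. 87, 2003.

[10] M. V. Berry and M. Tabor, "Level clustering in the regular spectrum," *Proc. Roy. Soc. London A*, vol. 356, 1977.

[11] Ya. G. Sinai, "Poisson distribution in a geometric problem," *Adv. Soviet Math.*, vol. 3, 1991.

[12] P. Major, "Poisson law for the number of lattice points in a random strip with finite area," *Probab. Theory Related Fields*, vol. 92, 1992.

[13] P. Sarnak, "Values at integers of binary quadratic forms," in *Harmonic Analysis and Number Theory*, CMS Conf. Proc., vol. 21, 1997.

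[14] S. Zelditch, "Level spacings for integrable quantum maps in genus zero," *Comm. Math. Phys.*, vol. 196, 1998.

[15] L. Colzani, B. Gariboldi, and G. Gigante, "Variance of lattice point counting in thin annuli," *J. Geom. Anal.*, vol. 31, 2021.

[16] J. Marklof, "Pair correlation densities of inhomogeneous quadratic forms," *Ann. of Math.*, vol. 158, 2003.

[17] A. Eskin, G. Margulis, and S. Mozes, "Quadratic forms of signature (2,2) and eigenvalue spacings on rectangular 2-tori," *Ann. of Math.*, vol. 161, 2005.

[18] W. Kim, J. Marklof, and M. Welsh, "Values of ternary quadratic forms at integers and the Berry–Tabor conjecture for 3-tori," arXiv:2601.03209, 2026.

[19] J.-J. Huang, "The density of rational points near hypersurfaces," *Duke Math. J.*, vol. 169, 2020.

[20] O. Robert and P. Sargos, "Three-dimensional exponential sums with monomials," *J. Reine Angew. Math.*, vol. 591, 2006.

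[21] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.
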